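\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Op}{Op}

\begin{document}

\title[The sharp source condition for Gaussian equivalence]{The sharp source condition for Gaussian equivalence in learning over a Hilbert space with smooth non-Gaussian noise}
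\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under a general source condition with index function $\phi$, regression over a Hilbert space has the convergence rates of a Gaussian sequence model. We determine for which $\phi$ the two models are asymptotically the same statistical experiment. The inputs are bounded and their law is known. The additive noise is centred, has an exponential moment, and has a smooth density satisfying a Lipschitz condition. Suppose that the first non-quadratic term in the Kullback--Leibler divergence between translates of the noise has finite order $q\ge 3$. We prove that Le Cam equivalence holds for every input law if and only if $\phi(t)=o\big((\log\frac1t)^{-1/(2q-4)}\big)$. The critical exponent is $1/2$ when the score of the noise is skewed, and $1/4$ for logistic noise. Sufficiency needs no assumption on the eigenvalues or eigenfunctions, while necessity holds already under polynomial eigenvalue decay.
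\end{abstract}

\maketitle

\section{Introduction}
This article concerns the regression model $Y=\langle w,X\rangle_H+\varepsilon$ over a real separable Hilbert space $H$, which contains kernel regression and functional linear regression. The smoothness of the target is measured against the covariance operator $T$ of $X$ by a general source condition
$$w\in\Omega_{\phi,R}:=\{\phi(T)v:\ \|v\|_H\le R\},$$
where $\phi$ is an index function. When $T$ is injective, every element of $H$ satisfies such a condition \cite{MH}. Gupta and Sivananthan \cite{GS} recently removed the operator monotonicity and Lipschitz requirements on $\phi$ from the analysis of spectral algorithms. The resulting rates are the ones obtained by observing the coefficients of $T^{1/2}w$ in Gaussian white noise.

Does the agreement go beyond rates? In its strongest form it would say that each model can be simulated from the other with vanishing error in total variation. This is asymptotic equivalence in the sense of Le Cam. It implies that every problem with a bounded loss, including estimation, testing and confidence sets, has the same asymptotic answer in both models. It also implies that the noise matters only through its Fisher information. So we ask how general a source condition can be if learning is to be asymptotically Gaussian.

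We answer this question for bounded inputs with a known law and for noise satisfying the regularity conditions of Assumption~\ref{as:2}. The answer depends on a single integer. Let $k(\theta)$ be the Kullback--Leibler divergence of the law of $\varepsilon+\theta$ from that of $\varepsilon$, and suppose that
$$k(\theta)=\tfrac12\cI\theta^2+c_q\theta^q+o(\theta^q),\qquad c_q\ne0,\quad q\ge3 .$$
Then asymptotic equivalence over $\Omega_{\phi,R}$ holds for every input law if and only if
\begin{equation}\label{threshold}
\lim_{t\to0}\ \phi(t)^{q-2}\sqrt{\log(1/t)}=0 .
\end{equation}
Every H\"older source condition satisfies \eqref{threshold}. The logarithmic source condition $\phi(t)=\log^{-\alpha}(e/t)$, familiar from inverse problems \cite{Hohage}, satisfies it exactly when $\alpha>1/(2q-4)$. For Gaussian noise every index function suffices, so the restriction comes entirely from the shape of the noise.

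The obstruction is a weak signal hidden in one of polynomially many directions. Whether it can be located is decided by a log-likelihood ratio with mean of order $\log n$ and fluctuations of order $\sqrt{\log n}$. For a signal of amplitude $a$, the term $c_q\theta^q$ moves the mean by an amount of order $a^{q-2}\log n$. The main work is to show that no input law and no decision problem produce a stronger obstruction.

\subsection{Related work}
Learning rates under source conditions were developed in \cite{CDV,BPR,RS,LRRC,GS}. These works concern the risk in a fixed norm. Asymptotic equivalence for Gaussian regression begins with \cite{BL}, and it fails at smoothness $1/2$ \cite{BZ}. Random designs were treated on an interval in \cite{BCLZ} and on a cube in \cite{Reiss}, and functional linear regression with Gaussian errors in \cite{Meister}. Recent extensions cover spherical regressors \cite{Kroll} and additive models \cite{JMR}. For non-Gaussian noise, the closest result is that of Grama and Nussbaum \cite{GN}. It covers an equidistant design on an interval and H\"older smoothness above $1/2$, and rests on a Hungarian construction. We are not aware of an earlier sharp threshold that varies among regular noise laws.

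Our proof borrows several ideas. Localization by sample splitting goes back to Nussbaum \cite{Nussbaum}, and triangular whitening of a random design is due to Rei\ss{} \cite{Reiss}. We represent each observation by a F\"ollmer process \cite{Follmer} and rotate the Brownian increments, in the spirit of the martingale embeddings of Eldan, Mikulincer and Zhai \cite{EMZ}. Telescoping over spectral bands is the paralinearization device of Bony and Meyer \cite{Bony,Meyer}. The lower bound uses the second-order estimates of channel coding \cite{PPV}. The step that ties these together is identity \eqref{KLid}: after triangular truncation and integration in time, the systematic error depends on the noise only through $k$.

\subsection{Organization}
Section~\ref{sec:pre} defines the two experiments and their distance. Section~\ref{sec:main} contains the assumptions, the main theorem, its proof and its consequences. Three lemmas used in the proof are collected at the end.

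\section{Preliminaries}\label{sec:pre}
Let $\rho_H$ be a probability measure on the closed unit ball of $H$, which we call the design. For $X\sim\rho_H$, put $T=\E[X\otimes X]$. Its positive eigenvalues are $\mu_1\ge\mu_2\ge\cdots$, with orthonormal eigenvectors $e_i$. The effective dimension is $\cN(\lambda)=\sum_i\mu_i/(\mu_i+\lambda)\le1/\lambda$. We identify $w\in H$ with the function $w(x)=\langle w,x\rangle_H$ on the unit ball. An index function is a continuous non-decreasing function $\phi$ on $[0,1]$ with $\phi(0)=0$. The standard normal distribution function is $\Phi$.

\subsection{The two experiments}
Let the noise $\varepsilon$ have density $p$, score $\psi=-p'/p$ and Fisher information $\cI=\E\psi(\varepsilon)^2$. In the learning experiment $\cE_n$ we observe $n$ independent copies of
$$(X,Y),\qquad Y=w(X)+\varepsilon,$$
with $\varepsilon$ independent of $X$. In the sequence model $\cG_n$ we observe
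$$Z_i=\sqrt{\mu_i}\,\langle w,e_i\rangle_H+(n\cI)^{-1/2}\zeta_i,\qquad i\ge1,$$
with independent standard normal $\zeta_i$. In both, the unknown parameter is $w$, while $\rho_H$ and $p$ are given.

\subsection{Le Cam's distance}
Let $\pi$ be a finitely supported prior. Let $\Delta_\pi(\cE,\cG)$ be the supremum of the absolute difference between the Bayes risks in $\cE$ and $\cG$, over all decision problems with finitely many actions and loss in $[0,1]$. Le Cam's distance is $\Delta=\sup_\pi\Delta_\pi$. By the randomization criterion \cite[Chapter 2]{LeCam}, it is also the least total variation error, uniform in $w$, with which each experiment can be simulated from the other. Asymptotic equivalence means $\Delta(\cE_n,\cG_n)\to0$.

We use three immediate properties of $\Delta_\pi$. It satisfies the triangle inequality. It is unchanged when an experiment is replaced by a sufficient statistic. For two experiments on the same sample space, it is at most the $\pi$-average of the total variation distance between their laws.

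\subsection{Divided differences}
For a smooth function $f$ and $\mathbf c=(c,c')\in\R^2$, write
$$f[\mathbf c]=f[c,c']=\int_0^1f'\big(c'+r(c-c')\big)\,dr ,$$
so that $f(c)-f(c')=(c-c')f[c,c']$.

\section{Main results}\label{sec:main}
The first two assumptions are used throughout. The third is used only for the lower bound.

\begin{assumption}\label{as:1}
The inputs satisfy $\|X\|_H\le1$, and the parameter set is $\Omega_{\phi,R}$ for an index function $\phi$ and some $R>0$.
\end{assumption}

\begin{assumption}\label{as:2}
The density $p$ is positive and infinitely differentiable, $\E\varepsilon=0$, and $\E e^{c|\varepsilon|}<\infty$ for some $c>0$. Let $Q$ be the increasing map that sends the standard normal law to $p$. For each $r\ge0$, the function $z\mapsto\psi^{(r)}(Q(z)-\theta)$ is Lipschitz on $\R$, uniformly in $|\theta|\le1$.
\end{assumption}

\begin{assumption}\label{as:3}
For some $b>1$ we have $\mu_i\asymp i^{-b}$. The design is the coordinate design: $X=e_i$ with probability $\mu_i$, and $X=0$ with the remaining probability.
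\end{assumption}

Under Assumption~\ref{as:2}, the function $k(\theta)=\E\log\big(p(\varepsilon)/p(\varepsilon+\theta)\big)$ is smooth on $[-1,1]$, with $k'(\theta)=\E\psi(\varepsilon+\theta)$. In particular $k(0)=k'(0)=0$ and $k''(0)=\cI$. Put
$$\chi(\theta)=k(\theta)-\tfrac12\cI\theta^2 .$$

\begin{definition}
The \emph{order} of the noise is the least $q\ge3$ such that $k^{(q)}(0)=\E\psi^{(q-1)}(\varepsilon)\ne0$.
\end{definition}

\begin{example}
Integration by parts gives $\E\psi^3=2\E\psi''$. So $q=3$ exactly when the score is skewed.

For logistic noise, $\psi'=2p$, $|p^{(r)}(y-\theta)|\le C_rp(y)$ for $|\theta|\le1$, and $Q'=\Phi'/(p\circ Q)$. Hence Assumption~\ref{as:2} holds. Since $\E\psi''=0$ and $\E\psi'''=-2\int(p')^2$, the order is $4$.

Assumption~\ref{as:2} also holds for centred noise with $\inf\psi'>0$ and with $\psi',\psi'',\dots$ bounded, because $Q$ is then Lipschitz \cite{Caffarelli}. Every finite order occurs in this class. Indeed, take $p\propto\exp(-y^2/2-v(y))$ with small $v\in C_c^\infty$, and recentre. The differential at $v=0$ of the map $v\mapsto(k^{(r)}(0))_{3\le r\le q}$ consists of the Hermite coefficients of $v$ of degrees $3,\dots,q$, so it is onto. The image therefore contains points $(0,\dots,0,c)$ with $c\neq0$.
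\end{example}

The upper bound is expressed through
$$\delta_n=\min_{0<\lambda\le1}\bigg\{\phi(\lambda)+\sqrt{\frac{(1+\cN(\lambda))\log n}{n\lambda}}\bigg\}.$$
Apart from the logarithm, this is the trade-off that governs the $H$-norm error in \cite{GS}.

\begin{theorem}\label{main}
Let Assumptions \ref{as:1} and \ref{as:2} hold, let the noise have finite order $q$, and let $n\ge16$.
\begin{enumerate}
\item For every design,
$$\Delta(\cE_n,\cG_n)\le C\Big(\sqrt{\log n}\;\delta_n^{\,q-2}+\delta_n\log\log n\Big),$$
where $C$ depends only on $p$, $R$ and $\phi(1)$.
\item Under Assumption \ref{as:3}, there are $c,C>0$ independent of $n$ such that
$$\Delta(\cE_n,\cG_n)\ge c\min\Big\{1,\ \sqrt{\log n}\;\phi(1/n)^{q-2}\Big\}-C\,\frac{\log\log n}{\sqrt{\log n}} .$$
\end{enumerate}
\end{theorem}

\subsection{Proof of part (1) of Theorem \ref{main}}
Put $L=\log n$. Constants depend only on $p$, $R$ and $\phi(1)$. Since $\Delta\le1$ and $\delta_n\ge\sqrt{L/n}$, we may assume that $n$ is large and that
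\begin{equation}\label{small}
\sqrt L\,\delta_n^{\,q-2}\le1 .
\end{equation}
Fix a finitely supported prior $\pi$. Expectations include the draw $w\sim\pi$. Write $n=m+m'$ with $|m-m'|\le1$, and let $\cA$ be either $\cE_{m'}$ or $\cG_{m'}$. It suffices to bound
$$\Delta_\pi(\cA\otimes\cE_m,\ \cA\otimes\cG_m).$$
Indeed, two applications of such a bound lead from $\cE_n$ to $\cE_{m'}\otimes\cG_m$, and then to $\cG_{m'}\otimes\cG_m$, which is equivalent to $\cG_n$. We regard $\cA$ as a product of three experiments $\cA_1,\cA_2,\cA_3$ of the same type, each of size at least $n/7$. The same letters denote their observations.

\medskip\noindent
\textit{Step 1: Spectral bands and localization.}
Let $\nu=m\rho_H$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. For $0\le j\le J=\lfloor\log_2m\rfloor$, let $P_j$ be the spectral projection of $mT$ on $[2^j,2^{j+1})$, and put $P=\sum_jP_j$. The spaces $V_j=P_jH$ are finite-dimensional and mutually orthogonal in $L^2(\nu)$. We give $V=\bigoplus_jV_j$ the inner product of $L^2(\nu)$.

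Let $\Pi_j$ be the orthogonal projection of $L^2(\nu)$ onto $V_j$. Its kernel is $K_j(x,y)=\langle x,(mT)^{-1}P_jy\rangle_H$. For $f\in V$ write $f_j=\Pi_jf=P_jf$. Subscripts such as $\ge j$ or $<j$ denote sums over the corresponding bands. We have
\begin{equation}\label{bands}
\|K_j(x,\cdot)\|_\nu^2\le2^{-j}\|P_jx\|_H^2,\qquad
\|f_j\|_\nu^2\le2^{j+1}\|f_j\|_H^2,\qquad
\sum_j|f_j(x)|\le\|f\|_H .
\end{equation}
For a random variable $U$ put $\|U\|_*=(\E|U|^{10L})^{1/(10L)}$, so that $\PP(|U|>e\|U\|_*)\le n^{-10}$.

By Lemma~\ref{pilot}, each $\cA_i$ provides a statistic $Pw+\xi^i\in V$ such that, conditionally on $w$,
\begin{align}
\E\langle\xi^i,f\rangle_\nu^2&\le C\|f\|_\nu^2 &&(f\in V),\label{var}\\
\|\langle\xi^i,f\rangle_\nu\|_*&\le C\sqrt L\,\|f\|_\nu &&(f\in V_{\ge j},\ 2^j\ge L).\label{subg}
\end{align}
Define
$$\hat w=\E[w\mid\cA_1],\qquad h=P(w-\hat w),\qquad a_j=\|h_j\|_H,\qquad t_j=\sqrt{L2^{-j}} .$$
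Then $h=\E[\xi^1\mid\cA_1]-\xi^1$. So \eqref{bands}, \eqref{subg} and Jensen's inequality give
\begin{equation}\label{point}
\|h_j(x)\|_*\le Ct_j\qquad\text{for all $j$ and $x$.}
\end{equation}
For $2^j<L$ this holds simply because $h$ is bounded.

Let $\lambda$ attain the minimum in $\delta_n$. By \eqref{small}, $m\lambda\ge2L$. Apply \eqref{subg} to $f=e_i/(m\mu_i)$ when $\mu_i\ge\lambda$, and use the source condition for the other coordinates. Minkowski's inequality yields
$$\big\|\,\|w-\hat w\|_H\big\|_*\le2R\phi(\lambda)+C\Big(L\sum_{\mu_i\ge\lambda}\frac1{m\mu_i}\Big)^{1/2}\le C\delta_n .$$
Hence, with $\delta$ a suitable constant multiple of $\delta_n$, we have $\delta_n\le\delta\le1$ and $\E\sum_ja_j^2\le\delta^2$, and the event $E_0=\{\|w-\hat w\|_H\le\delta\}$ has probability at least $1-n^{-10}$. We need to bound total variation only on $E_0$. For a random element $f$ of $L^2(\nu)$ put
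$$\|f\|_\diamond=\big(\E[1_{E_0}\|f\|_\nu^2]\big)^{1/2}.$$

Let $\tau_j=\min\{\delta,C_1t_j\}$ with $C_1$ large. By \eqref{bands} and \eqref{point},
\begin{equation}\label{good}
\sum_{l\ge j}|h_l(x)|\le\tau_j\qquad\text{for all }j,
\end{equation}
outside a set of $\PP\otimes\nu$-measure at most $CLn^{-9}$. We shall apply \eqref{good} only to sums of at most $CL^3$ projections of bounded functions. The exceptional set therefore adds at most $1/n\le\delta$ to each norm estimate, and we omit this contribution. By \eqref{small},
\begin{equation}\label{tausum}
\sum_j(j+1)\tau_j\le C\delta\log^2(L/\delta)=o(1).
\end{equation}
Finally, put $F_l=\sum_{j\le l}|h_j|$. By \eqref{bands} and Young's convolution inequality,
\begin{equation}\label{hardy}
\sum_l2^{-l}\|F_l\|_\nu^2\le2\sum_l\Big(\sum_{j\le l}2^{(j-l)/2}a_j\Big)^2\le C\sum_ja_j^2 .
\end{equation}

Subtract the known function $\hat w$ from the responses in $\cE_m$, and make the corresponding shift in $\cG_m$. Then replace $w-\hat w$ by $h$ in both. The squared Hellinger distance between two translates of $p$ at distance $\theta$ is at most $\cI\theta^2/4$. So on $E_0$ the replacement costs at most $C\|(1-P)(w-\hat w)\|_\nu\le C\delta$ in total variation. It remains to compare, jointly with $\cA$, the observations
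\begin{equation}\label{local}
\big(X_i,\ h(X_i)+\varepsilon_i\big)_{i\le m}\qquad\text{and}\qquad\sqrt{\cI}\,h+\zeta ,
\end{equation}
where $\zeta$ is standard normal in $V$.

\medskip\noindent
\textit{Step 2: A replacement estimate.}
Put $s_j=h_{\ge j}$. The function $h+\xi^2$ is observed in $\cA$. Let $b_j(x)$ be $(h+\xi^2)_{\ge j}(x)$ clipped to $[-\tau_j,\tau_j]$. Set $s_{J+1}=b_{J+1}=0$, and write $\mathbf s_j=(s_j,s_{j+1})$ and $\mathbf b_j=(b_j,b_{j+1})$. Under \eqref{good},
$$|\mathbf b_j-\mathbf s_j|\le\eta_j:=|\xi^2_{\ge j}|+|\xi^2_{>j}| .$$
By \eqref{bands} and \eqref{var},
$$\E[\eta_j(x)^2\mid w,\cA_1]\le C2^{-j}\kappa_j(x),\qquad\kappa_j(x)=\sum_{l\ge j}2^{j-l}\|P_lx\|_H^2 ,$$
and $\sum_j\kappa_j(x)\le2$. Let $\cR=\sum_j\eta_j|h_j|$. The Minkowski and Cauchy--Schwarz inequalities give $\E[\cR(x)^2\mid w,\cA_1]\le C\sum_j2^{-j}h_j(x)^2$. Together with \eqref{bands} and \eqref{hardy}, this proves
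\begin{equation}\label{Rbound}
\E\|\cR\|_\nu^2+\sum_l\E\|\eta_lF_l\|_\nu^2\le C\delta^2 .
\end{equation}

For $c=b$ or $c=s$, a \emph{symbol} is a family of the form
$$g_{lj}(c)=g(x,\mathbf c_j,\mathbf c_l)\quad(j<l),\qquad g_{ll}(c)=g^0(x,\mathbf c_l).$$
The functions $g,g^0$ may be random. On $E_0$, they and their first two derivatives in the $\mathbf c$-variables must be bounded by $C$ when these variables lie in $[-1,1]$. Define an operator on $V$ by
$$\Op(g,c)f=\sum_{j\le l}\Pi_l\big(g_{lj}(c)f_j\big).$$
We claim that every symbol satisfies
\begin{equation}\label{replace}
\|\Op(g,b)h-\Op(g,s)h\|_\diamond\le C\delta\log L .
\end{equation}
For $j<l$, the bounds on the first and mixed second derivatives give
$$g_{lj}(b)-g_{lj}(s)=g(x,\mathbf b_j,0)-g(x,\mathbf s_j,0)+O(\tau_l\eta_j+\eta_l),$$
while the diagonal difference is $O(\eta_l)$. So the difference in \eqref{replace} has the form
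$$\sum_j\Pi_{>j}y_j+\sum_l\Pi_lz_l,\qquad\sum_j|y_j|\le C\cR,\qquad|z_l|\le C(\tau_l\cR+\eta_lF_l).$$
The second sum is orthogonal, and its $\diamond$-norm is at most $C\delta$ by \eqref{tausum} and \eqref{Rbound}. For the first, the Rademacher--Menshov inequality for orthogonal series states that
$$\big\|\max_j|\Pi_{>j}f|\big\|_\nu\le\big(2+\log_2(J+1)\big)\|f\|_\nu .$$
By duality, $\|\sum_j\Pi_{>j}y_j\|_\nu\le C\log L\,\|\cR\|_\nu$. This proves \eqref{replace}.

\medskip\noindent
\textit{Step 3: Reduction to a Gaussian experiment.}
By Lemma~\ref{embed}, the $i$-th response in \eqref{local} can be replaced, without changing the experiment, by a path $W^i$ with law $\mathbb W_{h(X_i)}$. We use the drift $u_t(\theta)$, the expectation $\E_\theta$ and the numbers $\gamma_t$ of that lemma, and write $u^i_t$ for the drift along $W^i$. Adjoin an independent standard Brownian motion $W^0$ in $V$. On $E_0$, the process $\mathbf W=(W^1,\dots,W^m,W^0)$ has drift
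$$\mathbf a_t=\Big(\big(u_t^i(h(X_i))\big)_{i\le m},\ 0\Big)\in\R^m\oplus V .$$
Since $u_t(h)=\sum_ju_t[\mathbf s_j]h_j$, we approximate this drift through the linear map
$$A_t:V\to\R^m,\qquad(A_tf)_i=\sum_ju_t^i[\mathbf b_j(X_i)]\,f_j(X_i).$$
This map is computed from the observations alone. By \eqref{Rbound},
\begin{equation}\label{lin}
\E\big[1_{E_0}\|\mathbf a_t-(A_th,0)\|^2\big]\le C\delta^2 .
\end{equation}

Let $\sum'_{j\le l}$ denote a sum in which terms with $j=l$ have weight $1/2$. Define the triangular part
$$D_t=\sideset{}{'}\sum_{j\le l}\Pi_l(A_t^*A_t-\gamma_t)\Pi_j,\qquad\text{so that}\quad A_t^*A_t=\gamma_t+D_t+D_t^* .$$
Explicitly,
$$D_th=\sum_{i=1}^m\ \sideset{}{'}\sum_{j\le l}u^i_t[\mathbf b_l(X_i)]\,u^i_t[\mathbf b_j(X_i)]\,h_j(X_i)\,K_l(X_i,\cdot)-\frac{\gamma_t}2h .$$
Given $(w,\cA)$, the summands indexed by $i$ are independent. The functions $K_l(x,\cdot)$ are orthogonal for different $l$. So by \eqref{bands}, the conditional variance of $D_th$ is at most $C\sum_l2^{-l}\|F_l\|_\nu^2$. Thus \eqref{hardy} gives
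\begin{equation}\label{fluct}
\big\|D_th-\E[D_th\mid w,\cA]\big\|_\diamond\le C\delta .
\end{equation}

To describe the conditional mean, define for $\mathbf d=(d,d')$
\begin{align*}
\beta_t(\theta;\mathbf c,\mathbf d)&=\E_\theta\big[u_t[\mathbf c]\,u_t[\mathbf d]\big]-\gamma_t,\\
\Psi_t(\theta,\mathbf d)&=\E_\theta\Big[u_t[\mathbf d]\Big(u_t(\theta)-\frac{u_t(d)+u_t(d')}2\Big)\Big]-\gamma_t\Big(\theta-\frac{d+d'}2\Big).
\end{align*}
By Lemma~\ref{embed}, each partial derivative of these functions is bounded for arguments in $[-1,1]$, uniformly in $t$. So the following are symbols, where $j<l$:
\begin{align*}
\beta^t_{lj}(c)&=\beta_t(h(x);\mathbf c_j,\mathbf c_l),&\beta^t_{ll}(c)&=\tfrac12\beta_t(h(x);\mathbf c_l,\mathbf c_l),\\
\omega^t_{lj}(c)&=\Psi_t(\cdot,\mathbf c_l)[\mathbf c_j],&\omega^t_{ll}(c)&=\tfrac12\beta_t(c_l;\mathbf c_l,\mathbf c_l).
\end{align*}
Since $\sum'_{j\le l}\Pi_lh_j=h/2$, we have $\E[D_th\mid w,\cA]=\Op(\beta^t,b)h$.

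The symbol $\beta^t$ involves the unknown $h$, whereas $\omega^t$ does not. Nevertheless, for each $l$,
\begin{equation}\label{tele}
\sum_{j\le l}\beta^t_{lj}(s)h_j=\Psi_t(h,\mathbf s_l)=\sum_{j\le l}\omega^t_{lj}(s)h_j .
\end{equation}
The first equality follows by telescoping $u_t[\mathbf s_j]h_j=u_t(s_j)-u_t(s_{j+1})$. In the last sum, the terms with $j<l$ telescope to $\Psi_t(h,\mathbf s_l)-\Psi_t(s_l,\mathbf s_l)$, and the term with $j=l$ equals $\Psi_t(s_l,\mathbf s_l)$.

Put $B_t=\Op(\omega^t,b)$, which is determined by $\cA$. Combining \eqref{fluct}, \eqref{tele} and two applications of \eqref{replace}, we obtain
\begin{equation}\label{DB}
\|(D_t-B_t)h\|_\diamond\le C\delta\log L .
\end{equation}
The symbol $\omega^t$ vanishes at $c=0$, because $u_t(0)=0$ and $\E_0u_t'(0)^2=\gamma_t$. Hence $\omega^t_{jj}(b)=O(\tau_j)$. For $l>j$, the function $\omega^t_{lj}(b)$ is the sum of a term $O(\tau_j)$ that does not depend on $l$ and a term $O(\tau_l)$. It follows that $\|B_t\|\le C\sum_j\sum_{l\ge j}\tau_l=o(1)$, by \eqref{tausum}. As $\gamma_t\ge\gamma_0>0$, the operator
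$$S_t=(\gamma_t+B_t+B_t^*)^{1/2}$$
is well defined, and $\|S_t^{-1}\|\le C$.

Now $A_t^*A_t=S_t^2+(D_t-B_t)+(D_t-B_t)^*$. Lemma~\ref{isometry} gives an isometry $O_t:V\to\R^m\oplus V$ with
$$\|O_tS_th-(A_th,0)\|\le C\|(D_t-B_t)h\|_\nu .$$
It is a measurable function of $t$, $\cA$, the inputs and $\mathbf W_t$. Consider the experiment on the same sample space in which $\mathbf W$ has drift $O_tS_th$. On $E_0$ both drifts are bounded. By Girsanov's theorem, the conditional Kullback--Leibler divergence of the original law from the new one is
$$\frac12\int_0^1\E\big[\|\mathbf a_t-O_tS_th\|^2\mid w,\cA\big]\,dt ,$$
with expectation under the original law. By Pinsker's inequality, \eqref{lin} and \eqref{DB}, the change costs at most $C\delta\log L$ in $\Delta_\pi$.

Given $\cA$, the new law has the following density with respect to the driftless law:
$$\exp\Big(\langle h,\Xi\rangle_\nu-\tfrac12\|Sh\|_\nu^2\Big),\qquad\Xi=\int_0^1S_tO_t^*\,d\mathbf W_t,\qquad S=\Big(\int_0^1S_t^2\,dt\Big)^{1/2}.$$
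So $(\cA,\Xi)$ is sufficient. Under the driftless law, $\int O_t^*d\mathbf W_t$ is a standard Brownian motion by L\'evy's theorem, and $S_t$ is determined by $\cA$. Hence $\Xi$ is conditionally $N(0,S^2)$ under that law. The new experiment is therefore equivalent to observing $\cA$ and $Sh+\zeta$.

\medskip\noindent
\textit{Step 4: The systematic error.}
Let $B=\int_0^1B_t\,dt$, so that $S^2=\cI+B+B^*$. By Lemma~\ref{isometry}, there is an isometry $O$, determined by $\cA$, such that
$$O\big(\cI^{1/2}h+\cI^{-1/2}Bh\big)=\big(Sh,\ \cI^{-1/2}Bh\big).$$
Let $\widehat\cM\in V$ be any statistic of $\cA$. Consider the two standard Gaussian shifts with means
$$O\big(\cI^{1/2}h+\cI^{-1/2}\widehat\cM\big)\qquad\text{and}\qquad\big(Sh,\ \cI^{-1/2}\widehat\cM\big).$$
Jointly with $\cA$, they are equivalent to $\sqrt\cI\,h+\zeta$ and $Sh+\zeta$, respectively. Their means differ by at most $C\|Bh-\widehat\cM\|_\nu$.

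It remains to identify $Bh$. We have
$$\big(u_t(\theta)-u_t(d')\big)^2-\big(u_t(\theta)-u_t(d)\big)^2=2(d-d')\,u_t[\mathbf d]\Big(u_t(\theta)-\frac{u_t(d)+u_t(d')}2\Big).$$
Take $\E_\theta$, integrate in $t$, and use \eqref{girs} and $\int_0^1\gamma_t\,dt=\cI$. This gives
\begin{equation}\label{KLid}
\int_0^1\Psi_t(\theta,\mathbf d)\,dt=\chi[\theta-d',\theta-d],
\end{equation}
where the case $d=d'$ follows by continuity. By \eqref{tele}, \eqref{KLid} and \eqref{replace},
$$\|Bh-\cM\|_\diamond\le C\delta\log L,\qquad\text{where}\quad\cM=\sum_l\Pi_l\,\chi[h_{\le l},h_{<l}] .$$
Altogether,
\begin{equation}\label{reduced}
\Delta_\pi(\cA\otimes\cE_m,\cA\otimes\cG_m)\le C\delta\log L+C\|\cM-\widehat\cM\|_\diamond .
\end{equation}

\medskip\noindent
\textit{Step 5: Estimation of $\cM$ when $q\ge4$.}
Take $\widehat\cM=0$. Summation by parts gives
$$\cM=\sum_j\Pi_{\ge j}\big(\chi[h_{\le j},h_{\le j-1}]-\chi[h_{\le j-1},h_{\le j-2}]\big),$$
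where bands with a negative index are zero. Since $|\chi''(\theta)|\le C|\theta|^{q-2}$ and $F_J\le\delta$ on $E_0$, the $j$-th difference is at most $C\delta^{q-4}F_J^2(|h_j|+|h_{j-1}|)$ in absolute value. By \eqref{good},
$$\|\cM\|_\diamond\le C\delta^{q-4}\sum_{i\le j\le l}\|h_ih_jh_l\|_\diamond\le C\delta^{q-4}\sum_i2^{i/2}\delta\Big(\sum_{j\ge i}\tau_j\Big)^2 .$$
Here $\sum_{j\ge i}\tau_j\le C\min\{t_i,\ t_i^{1/4}\delta^{3/4}\}$ and $2^{i/2}=\sqrt L/t_i$. Summing the two geometric series, over $t_i\le\delta$ and over $t_i>\delta$, gives
$$\|\cM\|_\diamond\le C\sqrt L\,\delta^{q-2}.$$

\medskip\noindent
\textit{Step 6: Estimation of $\cM$ when $q=3$.}
Write $\chi(\theta)=c_3\theta^3+\chi_4(\theta)$. By Step 5, the contribution of $\chi_4$ is at most $C\sqrt L\delta^2$. The cubic term contributes $c_3$ times
\begin{equation}\label{para}
\sum_j(\Pi_{\ge j}+2\Pi_{>j})(h_j^2)+3\sum_{i<j}(\Pi_{\ge j}+\Pi_{>j})(h_ih_j).
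\end{equation}
The terms whose smaller index $i$ satisfies $2^i<L$ have total $\diamond$-norm at most $C\sqrt L\,\delta\sum_j\tau_j\le C\sqrt L\,\delta$. Let $\widehat\cM$ be $c_3$ times the conditional expectation of the other terms given $\cA$. This centring makes distant bands almost orthogonal, as we now show.

Fix $r\ge0$. For $j$ with $2^{j-r}\ge L$, put
$$d_j=h_{j-r}h_j-\E[h_{j-r}h_j\mid\cA],\qquad U_j=\Pi_{\ge j}d_j .$$
The argument with $\Pi_{>j}$ in place of $\Pi_{\ge j}$ is identical. By \eqref{good} and \eqref{bands},
\begin{equation}\label{diag}
\E\|U_j\|_\nu^2\le\E\|h_{j-r}h_j\|_\nu^2\le CL2^{-r}\,\E a_{j-r}^2 .
\end{equation}
Fix $x$, and let $K=K_{\ge j}(x,\cdot)$, so that $\|K\|_\nu\le2^{-j/2}$. Define $\mathcal B(f,g)=\int Kf_{j-r}\,g_j\,d\nu$. The quantity $\mathcal B(h+\xi^2,h+\xi^3)$ is determined by $\cA$. Therefore
$$U_j(x)=\E[N\mid\cA]-N,\qquad N=\mathcal B(\xi^2,h)+\mathcal B(h+\xi^2,\xi^3).$$
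The second term of $N$ equals $\langle\xi^3,\Pi_j(K\,(h+\xi^2)_{j-r})\rangle_\nu$. Apply \eqref{subg} conditionally on $(w,\cA_1,\cA_2)$, and then Minkowski's inequality. The $*$-norm of this term is at most
$$C\sqrt L\,\|K\|_\nu\sup_y\|(h+\xi^2)_{j-r}(y)\|_*\le C\sqrt L\,2^{-j/2}t_{j-r},$$
by \eqref{subg} and \eqref{point}. In the same way, the first term has $*$-norm at most $C\sqrt L\,2^{-j/2}t_j$. Thus
$$\|U_j(x)\|_*\le CL2^{-j+r/2}.$$

For $i<j$ we have $\langle U_j,U_i\rangle_\nu=\langle U_j,d_i\rangle_\nu$. The function $d_i$ is bounded, and $\E\int|d_i|\,d\nu\le C2^{i-r/2}\E[a_{i-r}a_i]$ by \eqref{bands}. Splitting according to whether $|U_j(x)|\le e\|U_j(x)\|_*$, we get
\begin{equation}\label{off}
|\E\langle U_j,U_i\rangle_\nu|\le CL2^{i-j}\,\E[a_{i-r}a_i]+Cn^{-4}.
\end{equation}
Use \eqref{diag} and Cauchy--Schwarz for pairs with $|i-j|\le r$, and \eqref{off} for the other pairs. Since $2^r\le n$ and $\delta^2\ge L/n$, the terms $n^{-4}$ are absorbed, and
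$$\E\Big\|\sum_jU_j\Big\|_\nu^2\le C(r+1)2^{-r}L\delta^2 .$$
The square roots are summable in $r$. By \eqref{para}, $\|\cM-\widehat\cM\|_\diamond\le C\sqrt L\,\delta$.

Insert the result of Step 5 or Step 6 in \eqref{reduced}. The constants do not depend on $\pi$, so part (1) follows.\qed

\subsection{Proof of part (2) of Theorem \ref{main}}
Put $L=\log n$ and $a=R\phi(1/n)$. Enlarging $C$ if necessary, we may assume that $n$ is large and $a\ge1/L$. Let $M$ be the largest integer with $\mu_{2M}\ge2L/(\cI na^2)$. By Assumption~\ref{as:3}, $\log M\asymp L$ and $\log M\le L$. For $M<i\le2M$ define
$$w_i=\theta_ie_i,\qquad\theta_i=\Big(\frac{2\log M}{\cI n\mu_i}\Big)^{1/2}.$$
Then $\theta_i\asymp a$, $\theta_i\le a$ and $\mu_i\ge1/n$. So $w_i\in\Omega_{\phi,R}$.

Draw $i$ uniformly, and let $\sigma$ be the largest probability of identifying it. Let $\PP_i$ be the law under $w_i$, and $\Lambda_i$ its log-likelihood ratio against the law $\PP_0$ under $w=0$. In either experiment,
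\begin{equation}\label{coding}
\frac1M\sum_i\PP_i\big(\Lambda_i>\log(ML)\big)-\frac1L\ \le\ \sigma\ \le\ \frac1M\sum_i\PP_i\big(\Lambda_i>\log(M/L)\big)+\frac1L .
\end{equation}
For the upper bound, let $G_i$ be the disjoint decision regions, and sum the inequalities
$$\PP_i(G_i)\le\PP_i\big(\Lambda_i>\log(M/L)\big)+(M/L)\,\PP_0(G_i).$$
For the lower bound, choose an index $j$ with $\Lambda_j>\log(ML)$, if there is one. Different hypotheses affect different observations, so $e^{\Lambda_j}$ has mean one under $\PP_i$ for $j\ne i$. By Markov's inequality, some wrong index passes the test with probability at most $1/L$.

In $\cG_n$, the law of $\Lambda_i$ under $\PP_i$ is $N(\log M,2\log M)$. Hence
$$\sigma(\cG_n)=\tfrac12+O\big(\log L/\sqrt L\big).$$
In $\cE_n$, under $\PP_i$, the variable $\Lambda_i$ is a sum of $n$ independent copies of $1_{\{X=e_i\}}\int_0^{\theta_i}\psi(\varepsilon+r)\,dr$. Its mean is
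$$n\mu_ik(\theta_i)=\log M+n\mu_i\chi(\theta_i).$$
By Assumption~\ref{as:2}, its variance is $v_i=2\log M\,(1+O(a))$, and the sum of the third absolute central moments is $O(aL)$. The Berry--Esseen theorem and \eqref{coding} give
$$\sigma(\cE_n)=\frac1M\sum_i\Phi(z_i)+O\big(\log L/\sqrt L\big),\qquad z_i=\frac{n\mu_i\chi(\theta_i)}{\sqrt{v_i}} .$$
Since $a\to0$ and the noise has order $q$, all $z_i$ have the same sign and $|z_i|\asymp\sqrt L\,a^{q-2}$. The claim follows from $\Delta\ge|\sigma(\cE_n)-\sigma(\cG_n)|$.\qed

\begin{corollary}\label{iff}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let the noise have finite order $q$. The following are equivalent.
\begin{enumerate}
\item $\phi(t)^{q-2}\sqrt{\log(1/t)}\to0$ as $t\to0$.
\item $\Delta(\cE_n,\cG_n)\to0$ uniformly over all separable Hilbert spaces $H$ and all designs on their unit balls.
\item $\Delta(\cE_n,\cG_n)\to0$ for at least one design satisfying Assumption \ref{as:3}.
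\end{enumerate}
\end{corollary}
\begin{proof}
The choice $\lambda=n^{-1/4}$ shows that, for every design,
\begin{equation}\label{unif}
\delta_n\le\phi(n^{-1/4})+n^{-1/4}\sqrt{2\log n}.
\end{equation}
So (1) implies (2) by part (1) of Theorem~\ref{main}. Clearly (2) implies (3). By part (2) of the theorem, (3) gives the limit in (1) along $t=1/n$, and monotonicity of $\phi$ gives it in general.
\end{proof}

For logarithmic source conditions around the threshold, the two bounds have the same order.

\begin{corollary}
Let Assumptions \ref{as:1}--\ref{as:3} hold with $\phi(t)=\log^{-\alpha}(e/t)$. Then, as $n\to\infty$,
$$\Delta(\cE_n,\cG_n)\asymp
\begin{cases}
\min\{1,(\log n)^{1/2-\alpha}\},&q=3,\quad0<\alpha<1,\\
\min\{1,(\log n)^{1/2-2\alpha}\},&q=4,\quad0<\alpha<1/2 .
\end{cases}$$
The upper bounds hold for every design.
\end{corollary}
\begin{proof}
By \eqref{unif}, $\delta_n\le C(\log n)^{-\alpha}$. In the stated ranges, both terms of Theorem~\ref{main} that contain $\log\log n$ are of smaller order.
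\end{proof}

\begin{remark}
For Gaussian noise, $u_t(\theta)=\sqrt\cI\,\theta$. Then $\mathbf a_t=(A_th,0)$, both symbols vanish, and \eqref{small} can be replaced by the assumption that $\delta_n$ is below a small constant. Only the errors from Step 1 and \eqref{fluct} remain, so $\Delta\le C\delta_n$. By \eqref{unif}, this tends to zero for every index function.
\end{remark}

\begin{remark}
Condition \eqref{threshold} characterizes equivalence for all bounded designs, and a particular design may need less. The comparison uses $\rho_H$ and $p$, so we make no claim about equivalence when they are unknown. If a non-Gaussian noise has no finite order, part (1) of Theorem~\ref{main} holds for every $q\ge3$ with a constant depending on $q$, but we do not identify an exact threshold.
\end{remark}

Taking the feature map $K(x,\cdot)$ as the input carries the result to kernel regression.

\begin{corollary}
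Let $K$ be a measurable kernel with separable reproducing kernel Hilbert space and $K(x,x)\le1$. Let the inputs $x_i$ have any given law $\rho$, and let $\varphi_j$ be the $L^2(\rho)$-orthonormal eigenfunctions of the integral operator with positive eigenvalues. Suppose that the noise satisfies Assumption \ref{as:2} and has finite order $q$, and that \eqref{threshold} holds. Then, over $f\in\Omega_{\phi,R}$, observing $(x_i,f(x_i)+\varepsilon_i)_{i\le n}$ is asymptotically equivalent to observing
$$\langle f,\varphi_j\rangle_{L^2(\rho)}+(n\cI)^{-1/2}\zeta_j,\qquad j\ge1,$$
uniformly in $K$ and $\rho$.
\end{corollary}

\noindent
It remains to prove the three lemmas used above.

\begin{lemma}\label{pilot}
In the notation of Step 1, let $n/7\le n'\le n$. Each of $\cE_{n'}$ and $\cG_{n'}$ has a statistic $Pw+\xi\in V$ satisfying \eqref{var} and \eqref{subg} for every $w\in\Omega_{\phi,R}$.
\end{lemma}
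\begin{proof}
In $\cG_{n'}$ take $\sum_{e_i\in V}\mu_i^{-1/2}Z_ie_i$. Then $\xi$ is centred normal on $V$, with covariance $m/(n'\cI)$ times the identity.

In $\cE_{n'}$ take $(m/n')\sum_iY_iK_{\ge0}(X_i,\cdot)$. For $f\in V$,
$$\langle\xi,f\rangle_\nu=\frac m{n'}\sum_{i=1}^{n'}\big(Y_if(X_i)-\E[Yf(X)]\big).$$
We have $\E[|Y|^r\mid X]\le r!\,C^r$ for integers $r\ge2$. This gives \eqref{var}, and Bernstein's inequality gives
$$\|\langle\xi,f\rangle_\nu\|_*\le C\big(\sqrt L\,\|f\|_\nu+L\sup_x|f(x)|\big).$$
For $f\in V_{\ge j}$, \eqref{bands} implies $|f(x)|\le2^{-j/2}\|f\|_\nu$. This proves \eqref{subg}.
\end{proof}

\begin{lemma}\label{embed}
Let Assumption \ref{as:2} hold, and let $\mathbb W_0$ be Wiener measure on $C[0,1]$. For $\theta\in\R$ define a probability measure $\mathbb W_\theta$, with expectation $\E_\theta$, by
$$\frac{d\mathbb W_\theta}{d\mathbb W_0}=\frac{p(Q(W_1)-\theta)}{p(Q(W_1))}.$$
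Then $Q(W_1)$ is sufficient and has the law of $\theta+\varepsilon$. For $|\theta|,|\theta'|\le1$ the following hold.
\begin{enumerate}
\item The density is infinitely differentiable in $\theta$ as an element of $L^1(\mathbb W_0)$.
\item Under $\mathbb W_\theta$, the process $W$ is a Brownian motion with drift $u_t(\theta)=u(t,W_t,\theta)$. Here $u_t(0)=0$, and $u$ and each of its $\theta$-derivatives are uniformly bounded. Moreover,
\begin{equation}\label{girs}
\frac12\int_0^1\E_\theta\big(u_t(\theta)-u_t(\theta')\big)^2dt=k(\theta-\theta').
\end{equation}
\item The numbers $\gamma_t=\E_0u_t'(0)^2$ satisfy $\gamma_t\ge\gamma_0>0$ and $\int_0^1\gamma_t\,dt=\cI$.
\end{enumerate}
\end{lemma}
\begin{proof}
The statement about $Q(W_1)$ follows from the form of the density. Write this density as $e^{\ell_\theta(W_1)}$, with $\ell_\theta(z)=\int_0^\theta\psi(Q(z)-r)\,dr$. By Assumption~\ref{as:2}, $\ell_\theta$ and its $\theta$-derivatives are Lipschitz in $z$, uniformly in $|\theta|\le1$. Dominated convergence gives (1).

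Let $\zeta$ be a real standard normal variable. Put $z_t=z+\sqrt{1-t}\,\zeta$ and $G=\ell_\theta(z_t)-\ell_\theta(z)$. It\^o's formula and Girsanov's theorem identify the drift as
$$u(t,z,\theta)=\partial_z\log\E e^{\ell_\theta(z_t)}=\frac{\E[(\partial_z\ell_\theta)(z_t)\,e^G]}{\E e^G}.$$
The function $\partial_z\ell_\theta$ and its $\theta$-derivatives are bounded. The variable $G$ and its $\theta$-derivatives are $O(|\zeta|)$, and the denominator is at least $\E e^{-C|\zeta|}$. This proves the bounds in (2). Both sides of \eqref{girs} equal the Kullback--Leibler divergence of $\mathbb W_\theta$ from $\mathbb W_{\theta'}$.

Set $\theta'=0$ in \eqref{girs}, divide by $\theta^2$, and let $\theta\to0$. This gives $\int_0^1\gamma_t\,dt=\cI$. Finally, $u_t'(0)=\E_0[(\psi\circ Q)'(W_1)\mid W_t]$ is a martingale, so $\gamma_t\ge\gamma_0$. Its initial value is
$$\E[\zeta\,\psi(Q(\zeta))]=-\int Q^{-1}(y)\,p'(y)\,dy=\int p\,dQ^{-1}>0 ,$$
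by integration by parts.
\end{proof}

\begin{lemma}\label{isometry}
Let $V$ and $V'$ be Euclidean spaces, and let $A:V\to V'$ and $D:V\to V$ be linear. Let $S$ be self-adjoint and positive definite on $V$, and suppose that $A^*A=S^2+D+D^*$. Then $S+S^{-1}D$ is invertible, and
$$O=(A,\ S^{-1}D)\,(S+S^{-1}D)^{-1}:V\to V'\oplus V$$
is an isometry. In particular, $\|OSf-(Af,0)\|\le2\|S^{-1}Df\|$ for all $f\in V$.
\end{lemma}
\begin{proof}
Expanding the square gives
$$\|(S+S^{-1}D)f\|^2=\|Af\|^2+\|S^{-1}Df\|^2 .$$
If the left side vanishes, then $Df=0$, so $Sf=0$ and $f=0$. Thus $O$ is well defined and isometric. The last claim follows from $OSf-(Af,0)=(0,S^{-1}Df)-OS^{-1}Df$.
\end{proof}

\end{document}
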